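# RESOURCE ALLOCATION WITH BOUNDED VARIABLES AND SEVERAL CONSTRAINTS: TIGHT BOUNDS ON THE NUMBER OF RELAXATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bitran and Hax solve a convex knapsack problem with $n$ bounded variables through at most $n$ relaxations that omit the bounds. We treat $k$ linear constraints with integer coefficients, finite bounds, and separable differentiable convex costs. A randomized algorithm finds an exact optimum using, in expectation, $O(k\log(2n/k))$ relaxations with more than one constraint. It also uses $O(\log n)$ single-constraint relaxations and $O(n\log^2 n)$ one-variable evaluations and real arithmetic operations. These two expected counts carry a factor polynomial in $k$ and in the length of the matrix entries. For $k\ge3$ and $n\ge3k$, the first count is optimal up to a constant factor, even for network matrices, among error-free algorithms whose other queries are bounded in number independently of the costs and bounds.

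## 1. INTRODUCTION

This paper is concerned with the exact solution of the allocation problem

$$(N_k):\qquad \min \sum_{j=1}^n G_j(x_j)$$

$$\sum_{j=1}^n a_jx_j=b \tag{1}$$

$$l_j\le x_j\le u_j,\qquad j=1,\dots,n. \tag{2}$$

The $a_j$ are the columns of an integer $k\times n$ matrix $A$, with $n\ge\max(k,2)$. The bounds are finite, and $G_j$ is convex and differentiable on an open interval $X_j\supset[l_j,u_j]$. The problem is assumed feasible.

One source of such problems is the disaggregation of a production plan, where item quantities must agree with planned totals of labor, machine time and storage. A typical cost is the setup and holding expense $s_j/x_j+h_jx_j$. Others are investment under several budgets and network flow with convex arc costs. The activities often far outnumber the constraints.

For general costs the optimum cannot be reached by arithmetic alone, so an exact method must call on simpler problems. A *relaxation of order $m$* is a problem

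$$(R):\qquad \min\Big\{\sum_{j\in J}[G_j(x_j)-(a_j\cdot\mu)x_j]:\ \sum_{j\in J}D^Ta_jx_j=p,\ \ x_j\in X_j\Big\},$$

where $J\subseteq\{1,\dots,n\}$, $\mu\in\mathbb R^k$, $p\in\mathbb R^m$, and $D$ is a $k\times m$ matrix. Thus the bounds are dropped, $m$ aggregates of the constraints are kept, and resources are priced at $\mu$. An *evaluation* returns $G_j(x)$, $G_j'(x)$, or the interval $I_j(y)$ of minimizers of $G_j(x)-yx$ on $[l_j,u_j]$. Real arithmetic operations and comparisons have unit cost. A relaxation of order one involves a single unknown multiplier. Those of higher order involve a nonlinear system, and it is their number that we wish to minimize.

For the single constraint $\sum x_j=b$, the main theorem of Bitran and Hax [1, Theorem 5] shows that at most $n$ relaxations suffice, provided each has a solution. Kiwiel [9] reexamines the method, and [13] surveys later variants. Breakpoint search [2], [4] needs only one relaxation, and we claim no gain when $k=1$.

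For several constraints, Megiddo and Tamir [11] obtain linear time with quadratic costs and fixed $k$, the constant being at least exponential in $k$. Hochbaum and Shanthikumar [7] treat general costs with work that depends on the accuracy required. The closest results are those of Végh [15] and of Cui, Li and Miao [3]. Végh solves convex network flow problems exactly, given one oracle for bound-free subproblems and another that measures the error of a trial solution. Cui, Li and Miao allow any integer matrix but require quadratic costs. Both analyses settle one variable at a time, which gives a bound of order $n$ on the number of subproblems.

Under the assumptions above, we bound the expected number of relaxations of order at least two by

$$1+k+k\ln(2n/k).$$

No error oracle or strict convexity is needed, and every relaxation used has a solution (Theorem 7). Theorem 10 gives a matching lower bound for $k\ge3$ and $n\ge3k$. It holds for error-free randomized algorithms with any fixed budget of evaluations and relaxations of order one. Our auxiliary work depends on the length of the entries of $A$. That dependence is now known to be avoidable for linear costs (see [10]), but we do not remove it.

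The alternation of scaling with trial solutions comes from [15], and the proximity arguments follow [7] and [14]. Rounding by [5] is also used for local approximation in [3]. The counting in Lemma 6 is the sampling argument of Karger, Klein and Tarjan [8]. Lower bounds by nested perturbations go back to Nemirovski and Yudin [12]. We add the choice of relaxation by a random basis in the space of multipliers, the estimation of the error by few relaxations of order one, and a construction that resists exact relaxations.

## 2. THE ALGORITHM

Let $\Delta\ge2$ be an integer bounding the absolute values of the subdeterminants of $A$. If the entries are at most $\alpha\ge2$ in absolute value, $(k\alpha)^k$ will do. We write "poly" for a quantity bounded by a polynomial in $k$ and $\log\Delta$.

Define

$$g_j(y)=\max_{l_j\le x\le u_j}\{yx-G_j(x)\},\qquad f(\lambda)=\sum_{j=1}^n g_j(a_j\cdot\lambda)-b\cdot\lambda .$$

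These functions are finite and convex, and $\partial g_j(y)=I_j(y)$. The Kuhn-Tucker conditions for $(N_k)$ are (1) together with

$$x_j\in I_j(a_j\cdot\lambda),\qquad j=1,\dots,n. \tag{3}$$

They can be met exactly when $\lambda$ minimizes $f$. Such a $\lambda$ exists because $(N_k)$ has an optimum and linear constraints.

Each variable has two *breakpoints* $h$, with $a_h=a_j$ and with $c_h=G_j'(l_j)$ or $c_h=G_j'(u_j)$. Put $r_h(\lambda)=a_h\cdot\lambda-c_h$. We have $I_j(y)=\{l_j\}$ for $y<G_j'(l_j)$ and $I_j(y)=\{u_j\}$ for $y>G_j'(u_j)$. For $y$ strictly between these values we call $j$ *free*. There $I_j(y)=\{x:G_j'(x)=y\}$, and $g_j$ is strictly convex.

Given an ordering of the breakpoints, the *greedy basis* $B(S)$ of a set $S$ consists of those $h\in S$ for which $a_h$ is not spanned by the vectors of earlier members of $S$.

Let $a_{n+1},\dots,a_{n+k}$ be the unit vectors $e_1,\dots,e_k$, and use the norm $\|v\|=\max_{j\le n+k}|a_j\cdot v|$. Let $\lambda^*$ be the minimizer of $f$ of least Euclidean norm. Lemmas 4 and 5 supply two subroutines:

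- *Refine* takes $\lambda$ and $\rho>0$ with $\|\lambda-\lambda^*\|\le\rho$, and returns a point within $\rho/M$ of $\lambda^*$.
- *Estimate* takes $\lambda$ and either certifies that it minimizes $f$, or returns $\rho>0$ with $\|\lambda-\lambda^*\|\le\rho\le\Gamma\|\lambda-\lambda^*\|$.

Here $\Gamma$ is an integer determined by $k$ and $\Delta$, with $\log\Gamma=\text{poly}$. We set $K=4k\Delta$ and $M=(K+2)k\Delta\Gamma$.

### The Algorithm

**Initialization:** Order the $2n$ breakpoints uniformly at random. Set $\lambda=0$ and call Estimate. If $\lambda$ is certified, go to step 4. Otherwise let $\rho$ be the value returned.

**Iteration $\beta$** $(\beta=1,2,\dots)$

**Step 1:** Let $U=\{h:|r_h(\lambda)|\le K\rho\}$ and $B=B(U)$. If $|r_h(\lambda)|>2\rho$ for some $h\in B$, go to step 3.

**Step 2:** Write the flat $L=\{\nu:r_h(\nu)=0,\ h\in B\}$ as $\mu+\operatorname{range}D$, with $D$ of full column rank. Among the $j\le n$ with $D^Ta_j\ne0$, fix $x_j=l_j$ if $a_j\cdot\lambda<G_j'(l_j)$, fix $x_j=u_j$ if $a_j\cdot\lambda>G_j'(u_j)$, and let $J$ contain the rest. Solve $(R)$ with $p=D^T(b-\sum_{j\text{ fixed}}a_jx_j)$, obtaining $\hat x$. Replace $\lambda$ by the point of least Euclidean norm in

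$$L'=\{\nu\in L:\ a_j\cdot\nu=G_j'(\hat x_j),\ j\in J\}.$$

Call Estimate. If $\lambda$ is certified, go to step 4. Otherwise replace $\rho$ by the value returned.

**Step 3:** Replace $\lambda$ by the output of Refine and $\rho$ by $\rho/M$. Begin the next iteration.

**Step 4:** Return a solution of (1) and (3).

The minimizer of $f$ need not be unique, so the analysis uses the pair

$$F(\lambda)=\big(f(\lambda),\tfrac12\lambda\cdot\lambda\big)=\sum_{j=1}^{n+k}\varphi_j(a_j\cdot\lambda),$$

where $\varphi_j=(g_j,0)$ for $j\le n$ and $\varphi_{n+i}(y)=(-b_iy,\,y^2/2)$. Both components of each $\varphi_j$ are convex. For pairs, $\le$ is the componentwise order and $\preceq$ is the lexicographic order, so that $\le$ implies $\preceq$. Minimization of pairs is lexicographic. Thus $\lambda^*$ is the only minimizer of $F$.

Write $w\sqsubseteq v$ if $a_j\cdot w$ lies between $0$ and $a_j\cdot v$ for all $j\le n+k$. Let $V=\{d\in\mathbb Z^k:1\le\|d\|\le\Delta\}$ and $\delta_h=|r_h(\lambda^*)|$.

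**Lemma 1:**

a) Every $v\ne0$ is a sum of at most $k$ terms $\alpha_id_i$, with $\alpha_i>0$ and $d_i\in V$, such that every subsum $w$ satisfies $w\sqsubseteq v$. In particular, some $\alpha_i\ge\|v\|/(k\Delta)$.

b) If $0\ne w\sqsubseteq\nu-\lambda^*$, then $F(\nu-w)\prec F(\nu)$.

**Proof:** a) Consider the cone of all $w$ such that each $a_j\cdot w$ is zero or has the sign of $a_j\cdot v$. It is pointed, so each extreme ray is orthogonal to $k-1$ independent vectors $a_j$. Up to sign, their cofactor vector $d$ spans the ray. Each $a_j\cdot d$ is a determinant of $k$ columns of $[A\ I]$, so $d\in V$. Now apply Carathéodory's theorem.

b) The numbers $a_j\cdot(\lambda^*+w)$ and $a_j\cdot(\nu-w)$ lie between $a_j\cdot\lambda^*$ and $a_j\cdot\nu$ and have the same sum as these. Convexity gives

$$F(\lambda^*+w)+F(\nu-w)\le F(\lambda^*)+F(\nu),$$

and $F(\lambda^*+w)\succ F(\lambda^*)$. ∎

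**Lemma 2:**

a) Let the vectors $a_h$, $h\in B$, be independent, and let $\delta=\max_{h\in B}\delta_h$, with $\delta=0$ if $B$ is empty. Then $F$ has a unique minimizer on $\{\nu:r_h(\nu)=0,\ h\in B\}$, and it lies within $k\Delta\delta$ of $\lambda^*$.

b) Let $\nu$ minimize $F$ on any flat $L=\mu+\operatorname{range}D$. Suppose $r_h(\lambda)r_h(\nu)>0$ whenever $D^Ta_h\ne0$. Then the relaxation formed from $L$ and $\lambda$ as in step 2 has a solution, and $\nu$ is the point of least Euclidean norm in $L'$.

c) $F$ can be minimized on a line with at most one relaxation of order one, which has a solution, and $n\log n\cdot\text{poly}$ evaluations and operations.

**Proof:** a) For $\nu$ in the flat, decompose $\nu-\lambda^*$ by Lemma 1a). Let $w$ be the sum of the terms orthogonal to all $a_h$, $h\in B$. Any other term has $|a_h\cdot d_i|\ge1$ for some $h\in B$, so that $\alpha_i\le|a_h\cdot(\nu-\lambda^*)|\le\delta$.

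Hence $\nu-w$ lies in the flat and within $k\Delta\delta$ of $\lambda^*$. By Lemma 1b) it is better than $\nu$ unless $w=0$. Compactness now gives existence. Strict convexity of the second component gives uniqueness.

b) Since $\nu$ minimizes $f$ on $L$, there are $\bar x_j\in I_j(a_j\cdot\nu)$ with $D^T(A\bar x-b)=0$. By the sign condition, $\bar x$ agrees with the fixed values and each $j\in J$ is free at $\nu$. So $\bar x_J$ is feasible in $(R)$.

On the feasible set, the objective of $(R)$ differs by a constant from $\sum_{j\in J}[G_j(x_j)-(a_j\cdot\nu)x_j]$. Since $\bar x_J$ minimizes every term of this sum, it is optimal. Any optimal $\hat x$ must then minimize every term as well. Therefore $G_j'(\hat x_j)=a_j\cdot\nu$, and $\nu\in L'$.

Near $\nu$, every term of $f$ is affine on $L'$. As $\nu$ is a minimizer, $f$ is constant there. So $\nu$ minimizes the Euclidean norm on $L'$ locally, and hence globally.

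c) Let $d$ be the direction of the line. Sort the points where it crosses the hyperplanes $r_h=0$ with $a_h\cdot d\ne0$. On each resulting open interval, $f$ is strictly convex if some $j$ with $a_j\cdot d\ne0$ is free, and affine otherwise. It is bounded below and affine on the unbounded intervals. Hence $F$ has a minimizer on the line and is strictly monotone on either side of it.

On leaving a crossing point, $F$ decreases in exactly two cases. Either the directional derivative of $f$ is negative, or it is zero while $f$ is affine on that side and the second component has negative derivative. This can be tested with $O(n)$ evaluations. Bisection finds the minimizer or the open interval containing it. In the latter case apply b), with $\lambda$ in that interval. ∎

The subroutines rest on two published results.

(FT) Given $g\in\mathbb R^k$ and an integer $N$, one can find an integer vector $\tilde g$ such that $\tilde g\cdot v$ and $g\cdot v$ have the same sign for all integer $v$ with $\sum|v_i|<N$. The length of $\tilde g$ and the number of operations are polynomial in $k$ and $\log N$ [5]. The algorithm is stated for rational $g$. It reads $g$ only through arithmetic, comparisons and roundings that can be done by bisection, so it applies to real $g$.

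(GLS) Suppose a polyhedron in $\mathbb R^k$ is defined by inequalities of length at most $\phi$, and is given by a strong separation oracle with answers of polynomial length. Then one can find a point of it, or find that it is empty, in time polynomial in $k$ and $\phi$ [6, Theorem 6.4.1].

Let $Z_N$ be the set of points $v/i$ with $v\in\{-N,\dots,N\}^k$ and $i\in\{1,\dots,N\}$.

**Lemma 3:** Suppose each query $z\in\mathbb Q^k$ is answered by a real $2\times k$ matrix $P$, which may depend on earlier queries. Say that the answer *covers* $w$ if $P(w-z)\succeq0$. Queries can be chosen so that every point of $Z_N$ is covered. Their number, their length and the number of operations are polynomial in $k$ and $\log N$.

**Proof:** For a query $z$, each $w-z$ with $w\in Z_N$ is a positive multiple of an integer vector whose length is polynomial in $\log N$ and the length of $z$. Apply (FT) to both rows of $P$, preserving signs on these vectors. Add a sufficiently large multiple of the first rounded row to the second. This gives an integer vector $v$ of polynomial length such that $w\in Z_N$ is left uncovered exactly when $v\cdot w<v\cdot z$. If $v=0$ we are finished.

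Run (GLS) with $\phi$ large enough to describe any single point of $Z_N$. Reject each query, with $v$ as the separating vector. Stop at the time bound, and query the output point if there is one.

If some $w\in Z_N$ were never covered, all answers would be valid for the polyhedron $\{w\}$. The output would then be $w$. But a query at $w$ covers $w$. ∎

**Lemma 4:** Refine can be carried out with $n\cdot\text{poly}$ evaluations and operations.

**Proof:** Let $s=\rho/(2k\Delta M)$. Form $\hat F$ from $F$ by replacing each $\varphi_j$ with its linear interpolant on the grid $a_j\cdot\lambda+s\mathbb Z$.

Suppose $\|\nu-\lambda^*\|\ge\rho/M$. Lemma 1a) gives $d\in V$ with $2sd\sqsubseteq\nu-\lambda^*$. Let $\tau>0$ be small. If $a_j\cdot d>0$, the segment from $a_j\cdot(\nu-\tau d)$ to $a_j\cdot\nu$ lies in one grid interval, whose left end is at least $a_j\cdot\lambda^*+s$. The case $a_j\cdot d<0$ is symmetric. Comparing slopes of chords term by term gives

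$$\hat F(\nu)-\hat F(\nu-\tau d)\ \ge\ F(\lambda^*+\tau d)-F(\lambda^*)\ \succ\ 0 .$$

Also, $\nu-\tau d$ is no farther from $\lambda^*$ than $\nu$ is. So on every closed ball about $\lambda^*$, the minimizers of $\hat F$ lie within $\rho/M$ of $\lambda^*$. It follows that $\hat F$ has global minimizers, and any of them is a valid output.

The grid hyperplanes cut space into polytopes on which $\hat F$ is affine. Hence some minimizer is a vertex $\lambda+sw$. By Cramer's rule, $w$ has a common denominator at most $\Delta$. Since $\|w\|\le2\rho/s$, we have $w\in Z_N$ for $N=4k\Delta^2M$.

Apply Lemma 3, taking as rows of $P$ subgradients of the two components of $z\mapsto\hat F(\lambda+sz)$. A query $z$ that covers $w$ has $\hat F(\lambda+sz)\preceq\hat F(\lambda+sw)$. The best query therefore gives a minimizer. ∎

**Lemma 5:** Estimate can be carried out with poly relaxations of order one and $n\log n\cdot\text{poly}$ evaluations and operations.

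**Proof:** Put $\omega=\|\lambda-\lambda^*\|$ and $y_j=a_j\cdot\lambda$. For an integer vector $d\ne0$, let $t(d)$ minimize $F(\lambda+td)$ over $t\ge0$, and put $t(0)=0$. Lemma 2c) computes $t(d)$. If $t>\omega$, then $\tau d\sqsubseteq\lambda+td-\lambda^*$ for small $\tau>0$, because each nonzero $|a_j\cdot d|$ is at least one. Lemma 1b) therefore gives

$$t(d)\le\omega. \tag{4}$$

Fix a componentwise subgradient $\pi_j(y)\in\mathbb R^2$ of $\varphi_j$ at each $y$. For $s>0$ let

$$P_s(d)=\sum_j\pi_j(y_j\pm s)\,a_j^T,\qquad \Phi_s(d)=P_s(d)\,d,$$

with the plus sign when $a_j\cdot d\ge0$. Subgradients are monotone, so

$$P_s(d)\,w\le\Phi_s(w)\le\Phi_{s'}(w)\qquad\text{for } s\le s'. \tag{5}$$

We need two more properties:

$$s\ge2t(d)\|d\|\quad\Longrightarrow\quad\Phi_s(d)\succeq0, \tag{6}$$

$$\omega\ge2k\Delta s\quad\Longrightarrow\quad\Phi_s(w)\prec0\ \text{ for some } w\in V. \tag{7}$$

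For (6), take $d\ne0$ and $t=s/\|d\|>t(d)$. Between $\lambda+t(d)d$ and $\lambda+td$, the argument of $\varphi_j$ stays within $s$ of $y_j$. Hence

$$(t-t(d))\,\Phi_s(d)\ge F(\lambda+td)-F(\lambda+t(d)d)\succeq0.$$

For (7), take $w\in V$ with $2sw\sqsubseteq\lambda^*-\lambda$. Between $\lambda+sw$ and $\lambda+2sw$, each argument that moves is at least $s$ away from $y_j$. Using Lemma 1b),

$$s\,\Phi_s(w)\le F(\lambda+2sw)-F(\lambda+sw)\prec0 .$$

We now make at most two runs of Lemma 3 with $N=\Delta$, noting that $V\subseteq Z_\Delta$. For each query $z$, clear denominators to obtain an integer vector $d$, and compute $t(d)$.

In the first run, as long as $t(d)=0$, the directional derivative $f'(\lambda;d)$ is nonnegative. Answer with the rows $g$ and $0$, where $g\in\partial f(\lambda)$ satisfies $g\cdot d=f'(\lambda;d)$. Every covered $w$ has $f'(\lambda;w)\ge g\cdot w\ge g\cdot z\ge0$. Suppose the run ends in this way. Since $f'(\lambda;\cdot)$ is linear on each cone in the proof of Lemma 1a), it is then nonnegative everywhere, and $\lambda$ is certified.

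Otherwise some $t(d)>0$. Set $s=2t(d)\|d\|$ and start a second run. At each query, replace $s$ by $\max\{s,2t(d)\|d\|\}$ and answer $P_s(d)$. By (5) and (6), the final $s$ satisfies $\Phi_s(w)\succeq0$ for all $w\in V$. By (7), $\rho=2k\Delta s$ exceeds $\omega$. By (4), $\rho\le4k\Delta\,\omega\max\|d\|$, the maximum being over the queries. The bound on query lengths in Lemma 3 supplies $\Gamma$. ∎

Call a breakpoint $h$ *critical* if $a_h$ is not spanned by the vectors of those breakpoints $h'$ that precede it in the random order and have $\delta_{h'}\le\delta_h$.

**Lemma 6:**

a) The expected number of critical breakpoints is at most $k+k\ln(2n/k)$.

b) Each iteration starts with $\|\lambda-\lambda^*\|\le\rho$, and the relaxation in step 2, if reached, has a solution. If the next iteration starts with the value $\rho'$, then some critical $h$ satisfies

$$(K+1)\rho'<\delta_h\le(K+1)\rho. \tag{8}$$

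**Proof:** a) Number the breakpoints so that $\delta_1\le\dots\le\delta_{2n}$. Generate the random order by independent uniform times in $[0,1]$. Let $S_t$ be the set of breakpoints with times below $t$. Let $p_h(t)$ be the probability that $a_h$ is not spanned by $\{a_{h'}:h'<h,\ h'\in S_t\}$.

Given that its time is $t$, the breakpoint $h$ is critical with probability at most $p_h(t)$. Moreover $t\sum_hp_h(t)$ is the expected rank of $S_t$, which is at most $k$. The expected number of critical breakpoints is thus at most

$$\int_0^1\min(2n,k/t)\,dt=k+k\ln(2n/k).$$

b) The distance bound is maintained by the two subroutines. Put $E(\theta)=\{h:\delta_h\le\theta\}$. Then

$$E(3\rho)\subseteq U\subseteq E((K+1)\rho).$$

All members of $B(E(\theta))$ are critical. Also, $B(S)\subseteq S'\subseteq S$ implies $B(S')=B(S)$.

Suppose step 2 is skipped. If $B(E((K+1)\rho))$ were contained in $E(\rho)$, it would equal $B$. We would then have $|r_h(\lambda)|\le2\rho$ on $B$, which is false. So some critical $h$ has $\rho<\delta_h\le(K+1)\rho$. As $\rho'=\rho/M$, (8) holds.

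Suppose step 2 is executed. Then $B\subseteq E(3\rho)\subseteq U$, so $B=B(E(3\rho))$ consists of critical breakpoints, and $\delta=\max_{h\in B}\delta_h\le3\rho$. By Lemma 2a), the minimizer $\nu$ of $F$ on $L$ satisfies

$$\|\nu-\lambda\|\le3k\Delta\rho+\rho\le K\rho .$$

If $D^Ta_h\ne0$, then $a_h$ is not spanned by the vectors of $B$, so $h\notin U$. Hence $r_h(\lambda)r_h(\nu)>0$. By Lemma 2b), the relaxation has a solution and step 2 computes $\nu$.

If the algorithm continues, Estimate returns a positive number not exceeding $\Gamma k\Delta\delta$. Thus $\delta>0$ and $\rho'\le\delta/(K+2)$. The member of $B$ attaining $\delta$ satisfies (8). ∎

**Theorem 7:** Let $(N_k)$ be feasible, with an integer matrix, finite bounds and differentiable convex costs as in section 1. The algorithm always returns an optimal solution, and every relaxation it poses has a solution. In expectation it uses

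a) at most $1+k+k\ln(2n/k)$ relaxations of order at least two;

b) $\log n\cdot\text{poly}$ relaxations of order one;

c) $n\log^2n\cdot\text{poly}$ evaluations and real arithmetic operations.

**Proof:** The intervals (8) of different iterations are disjoint. So the number of iterations exceeds the number of critical breakpoints by at most one. Each iteration has at most one relaxation of order at least two. Lemmas 4, 5 and 6 now give the stated bounds for all work before step 4.

At step 4, $\lambda$ minimizes $f$. Hence (1) and (3) are solvable, and every solution is optimal. If all the intervals $I_j(a_j\cdot\lambda)$ are points, nothing remains to be done.

Otherwise run the algorithm once more, with these intervals as bounds and with costs $x_j^2$. Its relaxations are solved by linear algebra in $O(nk^2)$ operations each, and its own final intervals are points. This work is within c). ∎

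Inequality constraints are included by adding slack variables of zero cost, whose ranges are finite by (2).

## 3. A COMPUTATIONAL LOWER BOUND

We now show that part a) of Theorem 7 is best possible up to a constant factor. Call a relaxation of order at least two a *major* query. Evaluations and all other relaxations are *minor*.

Let $k\ge3$ and $n\ge3k$, and put

$$q=\Big\lfloor\log_2\frac{n-k-1}{k-2}\Big\rfloor\ge1,\qquad \kappa=(k-2)q .$$

Then $\kappa=\Theta(k\log(n/k))$. We hide $\kappa$ random bits in the costs at successively finer scales. Between them we place noise that minor queries cannot get through.

There is a set $H$ of $2k-1$ *hidden* variables, with bounds $[-2,2]$ and columns

$$e_1,\quad e_2,\quad e_1-e_2,\qquad e_r-e_1,\quad e_r-e_2\quad(r=3,\dots,k).$$

These columns form the matrix $A_H$. Let $W$ be its kernel and $Y$ the plane spanned by its first two rows.

**Lemma 8:** For each nonempty proper subset $S$ of $H$, there are $\xi\in W$ and $\eta\in Y$ with $\sum_{j\in S}\xi_j\eta_j>0$.

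**Proof:** Otherwise this bilinear form vanishes on $W\times Y$. Let $\chi$ be the indicator of $S$ on the columns. Row 1, with its entries outside $S$ set to zero, is then orthogonal to $W$. So it equals $A_H^Tv$ for some $v$.

The columns $e_1$, $e_2$ and $e_r-e_2$ give $v_1=\chi(e_1)$ and $v_2=v_r=0$. The other columns give $\chi(e_r-e_1)=\chi(e_1-e_2)=\chi(e_1)$. Row 2 gives in the same way $\chi(e_r-e_2)=\chi(e_1-e_2)=\chi(e_2)$. Hence $\chi$ is constant, a contradiction. ∎

The costs are built in $\kappa$ stages, of which $q$ are assigned to each row $r\ge3$. A stage consists of $\Lambda$ *noise levels* followed by one *bit level*, so there are $\ell=\kappa(\Lambda+1)$ levels. The integer $\Lambda$ and a small $\varepsilon>0$ are chosen later. Independently at each level $t$, we draw $\xi^t,\eta^t\in[-1,1]^H$ as follows.

- At a noise level, $\xi^t$ and $\eta^t$ are independent and uniform in the Euclidean unit balls of $W$ and $Y$.
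- At a bit level of row $r$, draw a fair bit $\sigma_t$. Let $\eta^t$ be $\sigma_t$ times row $r$ of $A_H$. Let $\xi^t$ equal $-\sigma_t$ on the columns $e_1$ and $e_r-e_1$, and zero elsewhere. Then $A_H\xi^t=-\sigma_te_r$ and $\xi^t\cdot\eta^t=-\sigma_t$.

Put $x^t=\sum_{s\le t}\varepsilon^s\xi^s$ and $y^t=\sum_{s\le t}\varepsilon^s\eta^s$, where $\varepsilon^s$ is a power.

Choose $\psi:\mathbb R\to[-1,1]$ that equals one on $[-2,2]$, has Lipschitz constant $1/(4\ell)$, has integral zero, and vanishes outside some interval $[-c,c]$. Here $c$ depends only on $\ell$. The primitive $\Psi(x)=\int_{-\infty}^x\psi$ also vanishes outside $[-c,c]$. Define on $\mathbb R$

$$G_j^t(x)=\frac{x^2}2+\sum_{s\le t}\varepsilon^{2s}(\eta_j^s-\xi_j^s)\,\Psi\Big(\frac{x-x_j^{s-1}}{\varepsilon^s}\Big).$$

Let $C=c+8k+2$ and assume $\varepsilon\le1/C$. All difference quotients of $(G_j^t)'$ lie in $[1/2,3/2]$. Since $|x_j^t-x_j^{s-1}|\le2\varepsilon^s$ for $s\le t$,

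$$(G_j^t)'(x_j^t)=y_j^t. \tag{9}$$

The hidden costs are $G_j=G_j^\ell$.

The remaining variables have linear costs, which we disclose to the algorithm. For $r\ge3$, let $\theta_r=\sum\sigma_t\varepsilon^t$, summed over the bit levels of row $r$. List its possible values as $0=v_0<\dots<v_{2^q-1}<1$. For each $i\ge1$, add a variable with column $e_r$, bounds $[0,v_i-v_{i-1}]$ and unit cost $(v_{i-1}+v_i)/2$.

This uses at most $n$ variables in all. Make up the number with variables having column $e_3$, bounds $[0,1]$ and unit cost 2. Take $b=0$. The matrix $A$ depends only on $n$ and $k$. It is a node-arc incidence matrix with one row deleted.

We have $y^\ell=A_H^T\lambda$ for a vector $\lambda$ with $\lambda_r=\theta_r$ for $r\ge3$. At these prices, (3) makes the linear variables of row $r$ sum to $\theta_r$. Also $A_Hx^\ell=-\sum_r\theta_re_r$. With (9), this verifies the Kuhn-Tucker conditions. By strict convexity, every optimal solution has hidden part $x^\ell$.

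Let every relaxation also report $G_j$ and $G_j'$ at its solution. An evaluation of a hidden cost can then be obtained from a relaxation of order at most one with $J=\{j\}$. So we may regard all queries as relaxations.

Minimizing over the linear variables of a feasible query leaves either the value $-\infty$ or a strongly convex problem on a flat. Solvability is therefore independent of the random choices, and unsolvable queries can be ignored. The hidden part of a solution is unique. The oracle completes it by a fixed rule.

Fix a query $Q$. Let $z$ and $\tilde z$ be the hidden parts of its solutions under two choices $G$ and $\tilde G$ of hidden costs. Subtracting the Kuhn-Tucker conditions, in which the linear costs cancel, gives

$$\sum_{j\in J\cap H}(z_j-\tilde z_j)\big(G_j'(z_j)-\tilde G_j'(\tilde z_j)\big)=0. \tag{10}$$

For $t=0,\dots,\ell$, let $z^t$ be the hidden part of the solution under the costs $G^t$, and let

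$$S_t=\{j\in J\cap H:\ |z_j^t-x_j^t|\le C\varepsilon^{t+1}\}.$$

Say that $Q$ *passes* level $t$ if $S_t=S_{t-1}\ne\emptyset$. It passes *fully* if, in addition, $Q$ is major and $S_t=H$.

**Lemma 9:** Fix $Q$ and the levels before $t$. For sufficiently small $\varepsilon$:

a) $S_t\subseteq S_{t-1}$. If $S_{t-1}=\emptyset$, the answer to $Q$ is determined by the levels before $t$.

b) At a noise level, the probability that $Q$ passes, but not fully, is $O(\sqrt\varepsilon)$.

c) At a bit level, the probability that $Q$ passes fully is at most $1/2$.

The threshold for $\varepsilon$ and the implied constants depend only on $k$ and $\ell$.

**Proof:** a) The derivatives of $G_j^t$ and $G_j^{t-1}$ differ by at most $2\varepsilon^t$. By (10) and the lower bound $1/2$ on difference quotients, the Euclidean distance from $z^t$ to $z^{t-1}$ is at most $4\sqrt{|H|}\,\varepsilon^t\le8k\varepsilon^t$.

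So for $j\in(J\cap H)\setminus S_{t-1}$ we have $|z_j^t-x_j^{t-1}|>(c+2)\varepsilon^t$. The term of level $t$ therefore vanishes near $z_j^t$. Also $|z_j^t-x_j^t|>\varepsilon^t\ge C\varepsilon^{t+1}$, so $j\notin S_t$.

If $S_{t-1}$ is empty, all terms of level $t$ vanish near $z^{t-1}$. The solution, values and derivatives are then unchanged. Induction extends this to all later levels.

b), c) Put $S=S_{t-1}$. Take two outcomes $(\xi,\eta)$ and $(\tilde\xi,\tilde\eta)$ of level $t$ for which $Q$ passes, and apply (10) to the two versions of $G^t$.

For $j\notin S$, both derivatives in (10) are values of $(G_j^{t-1})'$, by the proof of a). That term is therefore nonnegative. For $j\in S$, the definition of $S_t$ and (9) show that the two factors are $\varepsilon^t(\xi_j-\tilde\xi_j+O(\varepsilon))$ and $\varepsilon^t(\eta_j-\tilde\eta_j+O(\varepsilon))$. Hence

$$\sum_{j\in S}(\xi_j-\tilde\xi_j)(\eta_j-\tilde\eta_j)\le O(\varepsilon). \tag{11}$$

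When $S=H$ there are no other terms, so the sum in (11) is $O(\varepsilon)$ in absolute value. The two values of a bit would make it $-1$. This proves c).

At a noise level with $S\ne H$, take the direction in $W\times Y$ given by Lemma 8. By (11), every line in this direction meets the set of passing outcomes in a set of diameter $O(\sqrt\varepsilon)$. Fubini's theorem gives the bound.

Finally, let $S=H$ and let $Q$ be minor. The Kuhn-Tucker conditions put the vector of hidden derivatives on a line determined by $Q$. Passing thus forces $\eta$ to lie within $O(\varepsilon)$ of a fixed line. Since $Y$ has dimension two, this has probability $O(\varepsilon)$. ∎

**Theorem 10:** Let $k\ge3$ and $n\ge3k$, let $A$ be the network matrix above, and let $T$ be any positive integer. Consider a randomized algorithm that reads the costs through evaluations and relaxations. Suppose that on every feasible problem $(N_k)$ with matrix $A$, it always returns an optimum and makes at most $T$ minor queries in expectation. Then on some such problem it makes at least

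$$\frac{k-2}{3}\Big\lfloor\log_2\frac{n-k-1}{k-2}\Big\rfloor$$

major queries in expectation, however much arithmetic it performs.

**Proof:** Suppose the expectation is below $\kappa/3$ on every instance. Take $\Lambda=40k(T+\kappa)$ and run the algorithm on the random instance.

We reveal the levels only as needed. If a query arrives when $t$ levels have been revealed, reveal more, one at a time, until its set $S_t$ is empty or $t=\ell$. By Lemma 9a), its answer depends only on revealed levels. Each new level is therefore independent of the history and of the query that reveals it, and parts b) and c) apply to that query.

All levels are revealed with probability one. Indeed, the last bit changes $x^\ell$, so stopping earlier would give an error with conditional probability at least $1/2$.

Call a run *good* if it makes at most $20(T+\kappa)$ queries, and every noise level that is passed by its revealing query is passed fully. By Markov's inequality, the first condition fails with probability at most $1/20$. By Lemma 9b), we may choose $\varepsilon$ so small that the same holds for the second.

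A query reveals at most $2k-1$ levels that it does not pass, since $S_t$ shrinks at each of them. A good run thus has fewer than $\Lambda$ such levels in all. Consequently each stage $i$ contains a noise level that is revealed and fully passed by some major query $Q_i$.

The queries $Q_1,\dots,Q_\kappa$ occur in chronological order. If $Q_i$ and $Q_{i+1}$ are the same call, that call also revealed and fully passed the bit level of stage $i$, because the sets $S_t$ are nested.

Let $X$ count the bit levels fully passed by their revealing queries. A good run has at least $\kappa-X$ major queries, and $X$ has expectation at most $\kappa/2$ by Lemma 9c). The expected number of major queries is therefore at least

$$\frac{9\kappa}{10}-\frac\kappa2>\frac\kappa3,$$

a contradiction. ∎

The algorithm of section 2 meets the hypotheses of Theorem 10 for a suitable $T$. Within this class of algorithms, and for $k\ge3$ and $n\ge3k$, the least possible worst-case expected number of major queries is therefore $\Theta(k\log(n/k))$.

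## REFERENCES

1. G. R. Bitran and A. C. Hax, "Disaggregation and Resource Allocation Using Convex Knapsack Problems with Bounded Variables", Technical Report 175, Operations Research Center, M.I.T., 1980; *Management Science* 27, 431-441 (1981).
2. P. Brucker, "An O(n) Algorithm for Quadratic Knapsack Problems", *Operations Research Letters* 3, 163-166 (1984).
3. B. Cui, H. Li, and X. Miao, "Extending Tardos's Theorem to Separable Convex Quadratic Programming", arXiv:2610.07465 (2026).
4. A. De Waegenaere and J. L. Wielhouwer, "A Breakpoint Search Approach for Convex Resource Allocation Problems with Bounded Variables", *Optimization Letters* 6, 629-640 (2012).
5. A. Frank and É. Tardos, "An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization", *Combinatorica* 7, 49-65 (1987).
6. M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.
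7. D. S. Hochbaum and J. G. Shanthikumar, "Convex Separable Optimization Is Not Much Harder than Linear Optimization", *Journal of the ACM* 37, 843-862 (1990).
8. D. R. Karger, P. N. Klein, and R. E. Tarjan, "A Randomized Linear-Time Algorithm to Find Minimum Spanning Trees", *Journal of the ACM* 42, 321-328 (1995).
9. K. C. Kiwiel, "Variable Fixing Algorithms for the Continuous Quadratic Knapsack Problem", *Journal of Optimization Theory and Applications* 136, 445-458 (2008).
10. Y. Li, J. Tang, and C. Fang, "Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations", arXiv:2612.15390 (2026).
11. N. Megiddo and A. Tamir, "Linear Time Algorithms for Some Separable Quadratic Programming Problems", *Operations Research Letters* 13, 203-211 (1993).
12. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
13. M. Patriksson and C. Strömberg, "Algorithms for the Continuous Nonlinear Resource Allocation Problem: New Implementations and Numerical Studies", arXiv:1501.07035 (2015).
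14. R. T. Rockafellar, "The Elementary Vectors of a Subspace of $R^N$", in *Combinatorial Mathematics and Its Applications*, University of North Carolina Press, 104-127 (1969).
15. L. A. Végh, "A Strongly Polynomial Algorithm for a Class of Minimum-Cost Flow Problems with Separable Convex Objectives", *SIAM Journal on Computing* 45, 1729-1761 (2016).
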